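\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,enumitem}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\opt{\mathsf{OPT}}
\def\acc{\mathrm{acc}}
\def\bP{\mathbf{P}}
\def\bbE{\mathbb{E}}
\def\bbP{\mathbb{P}}
\def\one{\mathbf{1}}

\begin{document}
\title{Scheduling to Learn with Many Classes: Tight Competitive Ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Samples from $K$ classes arrive online and are labeled by $M$ noisy classifiers of limited capacity. A sample earns its weight if it is classified correctly, and pays for each slot that it waits. Vaze and Rathod posed this problem for two classes, one-coin classifiers and a surrogate for the accuracy. We determine the optimal competitive ratio, up to absolute constants, for arbitrary confusion matrices, priors, weights and arrivals, with the exact Bayes accuracy. If schedules may not depend on the values of the labels, the ratio is $\Theta(1/\log\log K)$. If they may, so that every sample can run a sequential test, the ratio is $\Theta(1/\log K)$, provided that a classifier can label at least $240\lceil\log_2K\rceil$ samples per slot. In the second setting, for any capacity, a $\Theta(\log K)$-fold increase in capacity is necessary and sufficient for a constant ratio. No guarantee deteriorates with $M$. The first one persists asymptotically when the confusion matrices have to be learnt.
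\end{abstract}

\section{Introduction}
In the model of Dawid and Skene \cite{ds}, the class of a sample is inferred from the answers of several unreliable classifiers, each described by a confusion matrix. When samples arrive in a stream, they compete for the classifiers. Extra labels make one decision more reliable, but they delay that sample and others.

Vaze and Rathod \cite{vr} turned this tension into a problem of competitive analysis. A sample's utility is its weighted accuracy minus its response time, arrivals are arbitrary, and the benchmark knows them in advance. They study two classes and one-coin classifiers, and replace the accuracy by a submodular surrogate. This leaves open what can be guaranteed in the Dawid--Skene model itself.

There are three obstacles. First, labels can be complements. If each classifier reveals one attribute of the class, a set of labels is nearly worthless until it is complete. Second, the objective has mixed signs, so an algorithm cannot keep samples waiting while it decides which ones to serve. Third, a good schedule chooses the next classifier after seeing the earlier labels, which makes its demands random. Guessing the most likely class without any labels has competitive ratio $1/K$. We are not aware of a better known guarantee in terms of $K$ alone.

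\subsection{Related Work}
The tradeoff between accuracy and congestion has mostly been studied with stochastic arrivals, through capacity and stability \cite{mx,shah,basu} or long-run average reward \cite{alizamir}. Recently, Guo, Jasin and Lin \cite{guo} optimized adaptive routing for binary tasks with Poisson arrivals, by choosing decision trees under steady-state congestion prices.

For arbitrary arrivals, \cite{vr} states a ratio of $1/2-O(\log T/T)$ over $T$ slots for a greedy algorithm. That argument treats the response time as additive over labels, whereas a second label in the same slot causes no further delay. For example, let one label be worth $1$ and two be worth $3/2$. If they are given one slot after arrival, each label alone has utility $0$ and the pair has utility $1/2$. Thus the utility is not submodular, and we do not use the results of \cite{vr}.

Our algorithms use multiplicative prices, a standard tool in online packing \cite{aap,bgn,bn}. We also borrow overselling \cite{kv}, and the idea that later arrivals may displace earlier ones \cite{dns,fkm}. The usual packing guarantees depend on the number of resources or the size of a request. Some such dependence is unavoidable even if accepted requests can be dropped for free: Chan et al.\ \cite{chan} show that with tiny requests for $k$ resources each, the ratio is $O(\log\log k/\log k)$. Here a sample may request all $M$ classifiers, and we remove the dependence on $M$ by information-theoretic arguments. Our hard instances build on nested halving \cite{anr} and on offers of geometrically increasing value \cite{lt}.

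\subsection{Our contributions}
\begin{itemize}[leftmargin=*]
\item For \emph{label-blind} schedules, which include the greedy algorithm of \cite{vr}, the optimal ratio is $\Theta(1/\log\log K)$. The algorithm rests on the fact that the total sensitivity of the Bayes accuracy to missing labels is at most $\ln K$, however many labels there are.
\item For \emph{label-aware} schedules with at least logarithmic capacity, the optimal ratio is $\Theta(1/\log K)$. The algorithm raises prices in proportion to the mutual information of each request. It replaces a refused label by one drawn from the posterior predictive distribution.
\item For label-aware schedules with any capacity, a constant ratio requires $\Theta(\log K)$ times the capacity of the benchmark, and this much suffices.
\item No ratio independent of $K$ is possible even if all samples have the uniform prior and differ only in their weights and arrival times.
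\end{itemize}
The results concern the cost of not knowing the future. We place no limit on computation, and our algorithms solve optimization problems that may take exponential time. Constants are not optimized.

\section{System Model}
Time is slotted. There are $K\ge2$ classes and $M$ classifiers. Classifier $m$ has an arbitrary $K\times K$ confusion matrix $\bP_m$, and can label at most $\gamma$ samples per slot, where $\gamma\ge1$ is an integer. A sample may be labeled by several classifiers in one slot, as in the algorithm of \cite{vr}.

An input is a finite sequence of samples. Sample $s$ arrives at the start of slot $a_s$, and its weight $w_s>0$ and prior $\pi_s$ on $[K]$ are revealed then. The prior represents side information, such as a list of candidate classes. The class $\theta_s$ has law $\pi_s$. Given $\theta_s$, the labels $Y_m\sim\bP_m(\theta_s,\cdot)$ are independent. They are drawn only once, so asking a classifier twice is useless. Different samples are independent.

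At the end of each slot, the schedule decides irrevocably which samples exit, and guesses their classes. If $s$ exits in slot $a_s+d_s$ with guess $\hat\theta_s$, its utility is
\[
w_s\one\{\hat\theta_s=\theta_s\}-d_s .
\]
The utility of a schedule is the expectation of the sum over all samples.

\begin{definition}
A schedule is \emph{label-aware} if its decisions may depend on all labels received so far. The labels requested in a slot are received at its end, before the exit decisions. A schedule is \emph{label-blind} if only its guesses depend on the labels.
\end{definition}

Let $\opt^{\sf b}$ and $\opt^{\sf a}$ be the largest utilities of a label-blind and a label-aware schedule that know the input and the confusion matrices in advance. A randomized online algorithm has competitive ratio at least $r$ against $\opt$ if its utility is at least $r\cdot\opt$ on every input. Let $r^{\sf b}(K,\gamma)$ be the best ratio of a label-blind algorithm against $\opt^{\sf b}$, in the worst case over $M$ and the (known) confusion matrices. Define $r^{\sf a}(K,\gamma)$ likewise for label-aware algorithms against $\opt^{\sf a}$.

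If a label-blind schedule gives $s$ the labels of $R\subseteq[M]$ and guesses optimally, the expected utility of $s$ is $v_s(R)-d_s$, where
\begin{equation}\label{eq:acc}
v_s(R)=w_s\,\acc_s(R),\qquad
\acc_s(R)=\sum_{y\in[K]^R}\ \max_{i\in[K]}\ \pi_s(i)\prod_{m\in R}\bP_m(i,y_m).
\end{equation}
The function $\acc_s$ is monotone and at least $1/K$. The following property takes the place of submodularity.

\begin{definition}\label{def:sens}
A monotone set function $v\ge0$ has \emph{sensitivity} at most $\omega$ if for every set $S$ there are numbers $x_m\ge0$, $m\in S$, with $\sum_mx_m\le\omega$ and
\[
v(S\setminus D)\ge v(S)\Big(1-\sum_{m\in D}x_m\Big)\qquad\text{for all }D\subseteq S.
\]
\end{definition}

\begin{proposition}\label{prop:sens}
For any prior and any confusion matrices, $\acc_s$ has sensitivity at most $\ln K$.
\end{proposition}

The proof adapts the entropy proof of Shearer's inequality \cite{shearer}. For a uniform prior, $\ln(K\acc_s)$ is the maximal leakage of the labels \cite{iwk}, and the statement can also be derived from Finner's inequality \cite{finner}.

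\begin{proof}
Drop the index $s$ and fix $S$. Let $F_R(y)$ be the maximum in \eqref{eq:acc}. Let $Z\in[K]^S$ have law $\mu=F_S/\acc(S)$, and let $\Theta$ be the first class attaining $F_S(Z)$. With entropies in nats, put
\[
x_m=H\big(Z_m\mid (Z_{m'})_{m'\in S,\,m'<m}\big)+\bbE\ln\bP_m(\Theta,Z_m).
\]
For $R\subseteq S$, let $\mu_R$ be the law of $Z_R$. Then $\acc(R)\ge\bbE[F_R(Z_R)/\mu_R(Z_R)]$. Jensen's inequality, the chain rule and the fact that conditioning reduces entropy give
\begin{equation}\label{eq:shearer}
\ln\acc(R)\ge H(Z_R)+\bbE\ln F_R(Z_R)\ge\bbE\ln\pi(\Theta)+\sum_{m\in R}x_m .
\end{equation}
Both inequalities are equalities for $R=S$. Hence
\[
\acc(S\setminus D)\ge\acc(S)\exp\Big(-\sum_{m\in D}x_m\Big)\ge\acc(S)\Big(1-\sum_{m\in D}x_m\Big).
\]
Taking $D=\{m\}$ and using monotonicity shows that $x_m\ge0$. Finally, $\bbP(\Theta=i)\le\pi(i)/\acc(S)$ by the definition of $\mu$. Therefore
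$\sum_mx_m=\bbE\ln\big(\acc(S)/\pi(\Theta)\big)\le H(\Theta)\le\ln K$.
\end{proof}

\begin{remark}\label{rem:gain}
One may prefer to reward only the gain over guessing. For a uniform prior, $\acc-1/K$ has sensitivity at most $1+\ln K$. Indeed, with $L=K\acc(S)$ the proof gives $\sum_mx_m=\ln L$, and $L\ln L\le(1+\ln K)(L-1)$.
\end{remark}

\section{Algorithms}
We first assume that the confusion matrices are known. The remaining proofs are in the Appendix.

\subsection{Genie Setting: Label-Blind Schedules}
Suppose that every $v_s$ has sensitivity at most $\omega\ge1$, and let $B=\lceil\log_2\omega\rceil+3$. Divide time into \emph{frames} of $B$ slots. For every classifier $m$ and frame $f$ there are $\gamma$ \emph{tickets} $(m,f,j)$, $j\in[\gamma]$, each with a price that starts at $0$. A ticket can be booked any number of times, but only its last $B$ bookings are honored.

Let $s$ arrive in frame $f_s$. For a set $S$ with $v_s(S)\ge4B$, define the window
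\[
F_s(S)=\{f_s+1,\dots,f_s+k\},\qquad k=\lfloor v_s(S)/(2B)\rfloor-1\ge1 .
\]
The \emph{cost} of $S$ is the sum, over $m\in S$, of the lowest price of a ticket of $m$ in this window. Call $S$ \emph{affordable} if $v_s(S)\ge4B$ and its cost is at most $v_s(S)$. Samples of small value cannot wait for a frame, so Algorithm~\ref{alg:blind} has a second mode for them.

\begin{algorithm}[h]
\caption{Overbooking}\label{alg:blind}
\begin{algorithmic}[1]
\State At the start, choose Mode I with probability $15/16$, and Mode II otherwise.
\Statex \textbf{Mode I}
\For{each arriving sample $s$}
\State If no set is affordable, $s$ exits at once. Otherwise do the following.
\State Choose an affordable $S$ of largest value, and $(x_m)_{m\in S}$ as in Definition~\ref{def:sens}.
\State For each $m\in S$, book the cheapest ticket of $m$ in $F_s(S)$.
\State Change the price of that ticket from $p$ to $2p+v_s(S)x_m/\omega$.
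\State Let $s$ exit at the end of $F_s(S)$.
\EndFor
\State During frame $f$, classifier $m$ serves the last $B$ bookings of each ticket $(m,f,j)$.
\Statex \textbf{Mode II}
\State Choose a uniformly random residue class modulo $4B$.
\State For each slot $t$ in it, serve the arrivals of slot $t$ by their best label-blind schedule within slots $t,\dots,t+4B-1$. All other samples exit at once.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:blind}
For any functions $v_s$ of sensitivity at most $\omega$, and any $\gamma$, Algorithm~\ref{alg:blind} has competitive ratio at least $1/(64(\lceil\log_2\omega\rceil+3))$ against $\opt^{\sf b}$. In particular, taking $\omega=1+\ln K$ gives $r^{\sf b}(K,\gamma)=\Omega(1/\log\log K)$.
\end{theorem}

By Remark~\ref{rem:gain}, the same ratio holds for the gain over guessing under uniform priors.

\subsection{Genie Setting: Label-Aware Schedules}
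A \emph{plan} for $s$ is a deterministic sequential test with timing. In each slot from $a_s$ on, it requests a set of unused classifiers, and then decides whether to exit and what to guess. These choices depend on the slot and on the labels of $s$ seen so far. We order the requests within a slot by classifier index. A \emph{history} $h$ lists the requests and labels up to some point.

In the \emph{ideal run} of a plan, every request is served. Let $\nu$ be the joint law of the class and the history in this run, and let $\nu(\cdot\mid h)$ be the law of the next label given $h$. Let $u$ be the expected utility, and let $z_{m,t}$ be the probability that $m$ is requested in slot $t$. Put
\[
\iota_{m,t}=\sum_{h:\ \text{the next request is }(m,t)}\nu(h)\,I(\theta_s;Y_m\mid h).
\]
By the chain rule for mutual information,
\begin{equation}\label{eq:info}
\sum_{m,t}\iota_{m,t}\le H(\theta_s)\le\ln K .
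\end{equation}

In Algorithm~\ref{alg:aware}, a refused request is answered by an artificial label. Let $h$ contain the labels $y_1,y_2,\dots$ for the classifiers $m_1,m_2,\dots$, and let $h_k$ be the history preceding $y_k$. Given which requests are refused, the probability of $h$ becomes
\begin{equation}\label{eq:tilde}
\tilde\nu(h)=\sum_{i\in[K]}\pi_s(i)\prod_{k\text{ served}}\bP_{m_k}(i,y_k)\prod_{k\text{ refused}}\nu(y_k\mid h_k).
\end{equation}
Artificial labels could lead a plan into a branch that is very rare in the ideal run and very expensive. The last line of the algorithm guards against this. On histories with $\nu(h)=0$, artificial labels are arbitrary and the plan exits at the end of the slot.

\begin{algorithm}[h]
\caption{Pricing and Imputation}\label{alg:aware}
\begin{algorithmic}[1]
\State Let $B=240\lceil\log_2K\rceil$ and $\epsilon=1/(4K)$. Set $p_{m,t}=0$ for all $m,t$.
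\For{each slot}
\For{each arriving sample $s$, in order}
\State Choose a plan that maximizes $u-\sum_{m,t}p_{m,t}z_{m,t}$.
\State For all $m,t$, set $p_{m,t}\gets p_{m,t}(1+Bz_{m,t}/\gamma)+u\,\iota_{m,t}/\gamma$.
\EndFor
\State Every sample present makes the requests prescribed by its plan.
\State Each classifier serves up to $\gamma$ requests, giving priority to later samples.
\State A request refused at history $h$ gets an artificial label drawn from $\nu(\cdot\mid h)$.
\State A sample with history $h$ exits if its plan says so, or if $\tilde\nu(h)>(1+\epsilon)\nu(h)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:aware}
If $\gamma\ge240\lceil\log_2K\rceil$, then Algorithm~\ref{alg:aware} has competitive ratio at least $1/(482\lceil\log_2K\rceil)$ against $\opt^{\sf a}$.
\end{theorem}

\subsection{Algorithm with Learning}
For unknown confusion matrices we use two phases, as in \cite{vr}. In each of the first $T_L$ slots, one arriving sample receives all $M$ labels, and all samples exit at once. An estimator turns these labels into confusion matrices $\hat\bP_m$. Algorithm~\ref{alg:blind} is then run with the estimates. Let $\varepsilon$ be the expectation of the largest total variation distance between a row of some $\hat\bP_m$ and the same row of $\bP_m$.

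\begin{corollary}\label{cor:learn}
Let $r$ be the ratio in Theorem~\ref{thm:blind}, let $W$ be the total weight of the input, and let $W_L$ be the weight arriving in the first $T_L$ slots. The two-phase algorithm has utility at least
\[
\big(r-KW_L/W-2KM\varepsilon\big)\,\opt^{\sf b}.
\]
\end{corollary}

Suppose that the weights, and the number of arrivals in each of $T$ slots, lie between positive constants. Then $W_L/W=O(T_L/T)$. Any consistent estimator with $T_L=\lceil\log T\rceil$ therefore gives ratio $r-o(1)$ as $T\to\infty$. No gap between incremental utilities is needed. Consistent estimators are available under identifiability conditions, see for example \cite{zhang}.

\section{Impossibility Results}
The following bounds hold for randomized algorithms that know the confusion matrices.

\begin{theorem}\label{thm:lbblind}
If $n\ge1$ and $K\ge2^{3n4^n}$, then $r^{\sf b}(K,\gamma)\le17/n$ for every $\gamma$.
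\end{theorem}

\begin{theorem}\label{thm:lbaware}
If $n\ge4$ and $K\ge2^{21n}$, then $r^{\sf a}(K,\gamma)\le48/n$ for every $\gamma$.
\end{theorem}

Both proofs use samples that are profitable only if they get every one of $2^{\Theta(n)}$ labels. In the first proof, each label reveals one attribute of the class, which takes doubly exponentially many classes. In the second, rare promising samples have to be found by a two-step screening. The delay spent on screening consumes almost all of their value. Missing one label then wipes out the profit, although it barely changes the accuracy, and exponentially many classes suffice.

These instances give different priors to different samples. The ratio tends to zero without this freedom as well.

\begin{theorem}\label{thm:uniform}
For $\gamma=1$ and infinitely many $K$, there are confusion matrices for which every label-blind algorithm has ratio $O(1/\sqrt{\log\log K})$ against $\opt^{\sf b}$, even if every prior is uniform on $[K]$.
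\end{theorem}

Together with the algorithms, Theorems~\ref{thm:lbblind} and~\ref{thm:lbaware} give our main result.

\begin{theorem}\label{thm:main}
As $K\to\infty$, the following hold with absolute implied constants.
\begin{enumerate}[label=(\alph*)]
\item For every $\gamma\ge1$, $r^{\sf b}(K,\gamma)=\Theta(1/\log\log K)$.
\item For every $\gamma\ge240\lceil\log_2K\rceil$, $r^{\sf a}(K,\gamma)=\Theta(1/\log K)$.
\item Let $\opt^{\sf a}$ have any capacity $\gamma\ge1$, and let the label-aware online algorithm have capacity $c\gamma$ for an integer $c\ge1$. Then ratio $1/3$ is achievable for $c=240\lceil\log_2K\rceil$, and the worst-case ratio is $O(c/\log K)$ for every $c$.
\end{enumerate}
\end{theorem}

\section{Conclusions}
In the general Dawid--Skene model, the number of classes governs the cost of scheduling online. The loss is a factor of order $\log\log K$ for label-blind schedules, and of order $\log K$ for label-aware schedules with logarithmic capacity. Three questions remain open. We do not know the order of $r^{\sf a}(K,1)$ without extra capacity. For uniform priors, Theorems~\ref{thm:blind} and~\ref{thm:uniform} leave a quadratic gap. Finally, we have not determined which ratios are achievable in polynomial time.

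\begin{thebibliography}{99}
\bibitem{ds} A.~P. Dawid and A.~M. Skene. Maximum likelihood estimation of observer error-rates using the EM algorithm. \emph{Applied Statistics}, 28(1), 1979.
\bibitem{vr} R.~Vaze and S.~Rathod. Scheduling to learn in an unsupervised online streaming model. arXiv:2112.01576, 2021.
\bibitem{mx} L.~Massouli\'e and K.~Xu. On the capacity of information processing systems. \emph{Operations Research}, 66(2), 2018.
\bibitem{shah} V.~Shah, L.~Gulikers, L.~Massouli\'e and M.~Vojnovi\'c. Adaptive matching for expert systems with uncertain task types. \emph{Operations Research}, 68(5), 2020.
\bibitem{basu} S.~Basu, S.~Gutstein, B.~Lance and S.~Shakkottai. Pareto optimal streaming unsupervised classification. \emph{ICML}, 2019.
\bibitem{alizamir} S.~Alizamir, F.~de V\'ericourt and P.~Sun. Diagnostic accuracy under congestion. \emph{Management Science}, 59(1), 2013.
\bibitem{guo} Y.~Guo, S.~Jasin and C.-A. Lin. Congestion-aware adaptive routing for LLM classification. arXiv:2611.31001, 2026.
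\bibitem{aap} B.~Awerbuch, Y.~Azar and S.~Plotkin. Throughput-competitive on-line routing. \emph{FOCS}, 1993.
\bibitem{bgn} Y.~Bartal, R.~Gonen and N.~Nisan. Incentive compatible multi unit combinatorial auctions. \emph{TARK}, 2003.
\bibitem{bn} N.~Buchbinder and J.~Naor. Online primal-dual algorithms for covering and packing. \emph{Mathematics of Operations Research}, 34(2), 2009.
\bibitem{kv} P.~Krysta and B.~V\"ocking. Online mechanism design (randomized rounding on the fly). \emph{ICALP}, 2012.
\bibitem{dns} S.~Dobzinski, N.~Nisan and M.~Schapira. Approximation algorithms for combinatorial auctions with complement-free bidders. \emph{STOC}, 2005.
\bibitem{fkm} J.~Feldman, N.~Korula, V.~Mirrokni, S.~Muthukrishnan and M.~P\'al. Online ad assignment with free disposal. \emph{WINE}, 2009.
\bibitem{chan} T-H.~H. Chan, S.~H.-C. Jiang, Z.~G. Tang and X.~Wu. Online submodular maximization problem with vector packing constraint. arXiv:1706.06922, 2017.
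\bibitem{anr} Y.~Azar, J.~Naor and R.~Rom. The competitiveness of on-line assignments. \emph{Journal of Algorithms}, 18(2), 1995.
\bibitem{lt} R.~J. Lipton and A.~Tomkins. Online interval scheduling. \emph{SODA}, 1994.
\bibitem{shearer} F.~R.~K. Chung, R.~L. Graham, P.~Frankl and J.~B. Shearer. Some intersection theorems for ordered sets and graphs. \emph{Journal of Combinatorial Theory A}, 43(1), 1986.
\bibitem{iwk} I.~Issa, A.~B. Wagner and S.~Kamath. An operational approach to information leakage. arXiv:1807.07878, 2018.
\bibitem{finner} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. \emph{Annals of Probability}, 20(4), 1992.
\bibitem{zhang} Y.~Zhang, X.~Chen, D.~Zhou and M.~I. Jordan. Spectral methods meet EM: a provably optimal algorithm for crowdsourcing. \emph{JMLR}, 17, 2016.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:blind}}
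Fix an optimal deterministic label-blind schedule. It gives $s$ the set $S_s^*$, of value $v_s^*$, with response time $d_s^*$. We have $d_s^*\le v_s^*$, since $s$ could otherwise exit at once. Write $\opt^{\sf b}=\opt_1+\opt_2$, where $\opt_1$ comes from the \emph{large} samples, those with $v_s^*\ge4B$.

The other samples have $d_s^*\le4B-1$. Mode II could copy the optimal schedule on those of them that arrive in a chosen slot. Each slot is chosen with probability $1/(4B)$, so Mode II earns at least $\opt_2/(4B)$.

\textbf{The utility of Mode I.} The schedule is feasible, because all bookings for a frame precede it and a classifier serves at most $\gamma B$ of them. Let $V$ be the sum of the values $v_s(S)$ of the booked sets, and let $\Pi$ be the sum of the final prices. Booking $S$ raises the sum of the prices by at most its cost plus $v_s(S)$. Hence $\Pi\le2V$.

The final price of a ticket is the sum, over its bookings, of $2^{l}v_s(S)x_m/\omega$, where $l$ is the number of later bookings of that ticket. A booking that is not honored has $l\ge B$. By Definition~\ref{def:sens}, the total value lost is at most
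\[
\sum_{\text{bookings not honored}}v_s(S)x_m\le\omega2^{-B}\Pi\le V/4 .
\]
A sample with a window of $k$ frames has response time at most $(k+1)B\le v_s(S)/2$. Thus Mode I earns at least $V/4$.

\textbf{Comparison with the optimum.} Let $\bar p(m,f)$ be the lowest final price among the $\gamma$ tickets of $m$ in frame $f$. Consider a large sample $s$. If $S_s^*$ is affordable on arrival, then $s$ books a set of value at least $v_s^*$. Otherwise the cost of $S_s^*$ exceeds $v_s^*$. Prices never fall, so
\begin{equation}\label{eq:dual1}
\opt_1\le V+\sum_m\ \sum_{s\text{ large}:\ m\in S_s^*}\ \min_{f\in F_s(S_s^*)}\bar p(m,f).
\end{equation}
Fix $m$ and a level $y>0$. The frames with $\bar p(m,f)>y$ form finitely many maximal runs of consecutive frames. A minimum in \eqref{eq:dual1} exceeds $y$ only if its window lies within one run.

Consider a run of $l$ frames. The samples whose windows lie in it arrive during $l$ consecutive frames. Their windows have $k\le l$ frames, so $d_s^*\le v_s^*<2B(k+2)\le6Bl$. The optimal schedule therefore gives all of them their label from $m$ within an interval of $7Bl$ slots. There are thus at most $7\gamma Bl$ such samples.

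Summing over runs and integrating over $y$ bounds the inner sum in \eqref{eq:dual1} by $7\gamma B\sum_f\bar p(m,f)$. Hence $\opt_1\le V+7B\Pi\le15BV$. The algorithm earns at least
\[
\frac{15}{16}\cdot\frac{\opt_1}{60B}+\frac1{16}\cdot\frac{\opt_2}{4B}=\frac{\opt^{\sf b}}{64B}. \tag*{$\Box$}
\]

\subsection{Proof of Theorem~\ref{thm:aware}}
A maximizing plan exists. There are finitely many label vectors, and $u\ge0$ bounds the delay on each one of positive probability, so only finitely many plans matter. With a fixed tie-breaking rule, the plans and prices are deterministic functions of the input.

Let $u_s$, $z^s$ and $\iota^s$ belong to the plan chosen for $s$. Let $c_s=\sum_{m,t}p_{m,t}z^s_{m,t}$, at the prices that $s$ sees. Guessing at once is a plan, so
\begin{equation}\label{eq:base}
u_s\ge u_s-c_s\ge w_s/K .
\end{equation}
Put $U=\sum_su_s$ and $C=\sum_sc_s\le U$. Let $\bar p_{m,t}$ be the final prices and $\Pi$ their sum. The update rule and \eqref{eq:info} give
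\begin{equation}\label{eq:prices}
\gamma\Pi\le BC+U\ln K .
\end{equation}

\textbf{Step 1: the optimum.} Take any offline label-aware schedule. Fix its random choices and the labels of all samples other than $s$. These are independent of the class and labels of $s$, and the schedule now treats $s$ according to a plan. Let $z^{*s}_{m,t}$ be the overall probability that $m$ labels $s$ in slot $t$. By the choice of our plan, and since prices never fall, the expected utility of $s$ is at most $u_s-c_s+\sum_{m,t}\bar p_{m,t}z^{*s}_{m,t}$. Also $\sum_sz^{*s}_{m,t}\le\gamma$. Therefore
\begin{equation}\label{eq:dual2}
\opt^{\sf a}\le U-C+\gamma\Pi\le(B+\ln K)U\le241\lceil\log_2K\rceil\,U .
\end{equation}
It remains to show that the algorithm earns at least $U/2$.

\textbf{Step 2: the effect of refusals on one sample.} Let $D_s$ be the set of pairs $(m,t)$ that are requested by at least $\gamma$ samples later than $s$ in the input. A request of $s$ is refused exactly when it lies in $D_s$. The run of a sample depends only on its own randomness and on the runs of later samples. By backward induction, the runs of the samples after $s$ are independent of the class, labels and random draws of $s$. Condition on those runs, which fixes $D_s$, and put
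\[
J_s=\sum_{(m,t)\in D_s}\iota^s_{m,t}.
\]
Let $\tilde\nu$ be the joint law of the class and the history when artificial labels are used on $D_s$ and the plan is followed to its end. Its marginals on histories are given by \eqref{eq:tilde}. The laws $\nu$ and $\tilde\nu$ differ only at refused requests, where $\bP_m(\theta_s,\cdot)$ is replaced by $\nu(\cdot\mid h)$. Under $\nu$ and given $h$, the expected relative entropy between these two laws is $I(\theta_s;Y_m\mid h)$. The chain rule thus gives $\mathrm{KL}(\nu\|\tilde\nu)=J_s$. By Pinsker's inequality, the total variation distance $\Delta$ between $\nu$ and $\tilde\nu$ is at most $\sqrt{J_s/2}$.

Let $E$ be the event that $\tilde\nu(h)>(1+\epsilon)\nu(h)$ at the end of some slot. Splitting $E$ according to the first such history gives $\tilde\nu(E)\ge(1+\epsilon)\nu(E)$, and so $\nu(E)\le\Delta/\epsilon$. Outside $E$ the algorithm follows the plan to its end. Its probability of a correct guess is therefore at least
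\[
\tilde\nu(\text{correct},\,E^c)\ge\nu(\text{correct})-\Delta-\Delta/\epsilon .
\]

Now let $h$ be a history at the end of a slot. By the exit rule, the algorithm continues from $h$ with probability at most $(1+\epsilon)\nu(h)$. This history determines the requests of the next slot. Hence
\begin{equation}\label{eq:req}
\bbP\big(s\text{ requests }(m,t)\mid\text{runs of later samples}\big)\le2z^s_{m,t}.
\end{equation}
For the same reason, the expected response time is at most $1+\epsilon$ times the ideal one. The ideal one is at most $w_s$, since $u_s\ge0$. Using \eqref{eq:base}, the conditional expected utility of $s$ is at least
\begin{equation}\label{eq:one}
u_s-\epsilon w_s-(1+4K)\Delta w_s\ge u_s\Big(\frac34-5K^2\sqrt{J_s/2}\Big).
\end{equation}

\textbf{Step 3: little information is refused.} Let $Z^s_{m,t}$ be the sum of $z^{s'}_{m,t}$ over the samples $s'$ later than $s$. Call $(s,m,t)$ \emph{crowded} if $Z^s_{m,t}>\gamma/12$. Since $B\le\gamma$ and $1+x\ge2^x$ on $[0,1]$, unrolling the price updates gives
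\[
\gamma\,\bar p_{m,t}\ge\sum_su_s\,\iota^s_{m,t}\,2^{BZ^s_{m,t}/\gamma}.
\]
So the sum of $u_s\iota^s_{m,t}$ over all crowded triples is at most $2^{-B/12}\gamma\Pi$.

Suppose that $(s,m,t)$ is not crowded. Expose the later samples from last to first. By \eqref{eq:req}, any given $\gamma$ of them all request $(m,t)$ with probability at most the product of their values $2z^{s'}_{m,t}$. Hence
\[
\bbP\big((m,t)\in D_s\big)\le\frac{(2Z^s_{m,t})^\gamma}{\gamma!}\le(e/6)^\gamma\le2^{-B}.
\]
Combining the two cases with \eqref{eq:info} and \eqref{eq:prices},
\[
\sum_su_s\,\bbE J_s\le2^{-B/12}(B+2\ln K)\,U\le\frac{242\lceil\log_2K\rceil}{K^{20}}\,U\le\frac{U}{200K^4}
\]
for all $K\ge2$. By Cauchy--Schwarz, $\sum_su_s\,\bbE\sqrt{J_s/2}\le U/(20K^2)$. Summing \eqref{eq:one} shows that the algorithm earns at least $U/2$. \hfill$\Box$

\subsection{Proof of Corollary~\ref{cor:learn}}
Condition on the first phase, which is independent of the later samples. Let $\hat\varepsilon$ be the largest distance between corresponding rows. For any set of labels and any guessing rule, the success probabilities under $\bP$ and $\hat\bP$ differ by at most $M\hat\varepsilon$. The response times of a label-blind schedule do not depend on the labels. So its utilities under the two models differ by at most $M\hat\varepsilon W$.

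Under $\hat\bP$, the optimum for the second phase is thus at least $\opt^{\sf b}-W_L-M\hat\varepsilon W$. The first phase has nonnegative utility. By Theorem~\ref{thm:blind}, the true utility of the algorithm is at least $r\,\opt^{\sf b}-W_L-2M\hat\varepsilon W$. Take expectations and use $\opt^{\sf b}\ge W/K$. \hfill$\Box$

\subsection{Intermediate Results for the Proofs of Theorems~\ref{thm:lbblind} and~\ref{thm:lbaware}}
We construct a random input, bound the expected utility of every online algorithm from above, and bound the optimum from below on every realization. Some realization then has at most the resulting ratio. Adding classes of prior probability zero extends a construction to all larger $K$. Every output alphabet below has at most $K$ symbols, and is identified with a subset of $[K]$.

Let $X=V_0=\mathbb F_2^{2n}$. For $t=1,\dots,n$, let $V_t$ be a uniformly random hyperplane (linear subspace of codimension one) of $V_{t-1}$. In slot $t\le n$, a \emph{group} of samples arrives for each of the fewer than $4^n$ hyperplanes $H$ of $V_{t-1}$. A sample $s$ of this group has the \emph{demand} $A_s=V_{t-1}\setminus H$. The group with $H=V_t$ is called \emph{good}. A sample is \emph{lucky} if $V_n\subseteq H$. We use four facts.
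\begin{enumerate}[label=(F\arabic*)]
\item The demands $V_{t-1}\setminus V_t$ of the $n$ good groups are disjoint.
\item The demand of a sample arriving in slot $t$ is half of $V_{t-1}$.
\item The demand of an unlucky sample contains half of $V_n$.
\item Condition on everything up to the end of the arrival slot of $s$, including the classes of the samples that have arrived. Then $s$ is lucky with probability at most $2^{-n}$.
\end{enumerate}
The first three are immediate. For (F4), the input up to slot $t$ depends only on $V_0,\dots,V_{t-1}$. Given these, $V_n$ is a uniform $n$-dimensional subspace of $V_{t-1}$. With $k=\dim V_{t-1}$, it lies in a fixed hyperplane with probability $(2^{k-n}-1)/(2^k-1)\le2^{-n}$.

\subsection{Proof of Theorem~\ref{thm:lbblind}}
Let $q=8^n$. The classes are the $2^{3n4^n}$ vectors in $[q]^X$. For each $x\in X$, one classifier outputs coordinate $x$ of the class. Every group has $\gamma n$ samples of weight $2n$. The prior of $s$ is uniform on the vectors that equal $1$ outside $A_s$. Thus $\acc_s(R)=q^{-|A_s\setminus R|}$. Call $s$ \emph{complete} once it has all the labels of $A_s$.

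By (F1), an offline schedule can serve all good groups in parallel, completing $\gamma$ samples of each per slot. Each of these samples earns at least $n$, and all other samples exit at once. Hence $\opt^{\sf b}\ge\gamma n^3$.

For an online algorithm, let $R_s$ be the set given to $s$. We claim that
\begin{align*}
v_s(R_s)-d_s\le{}&\frac{2n}q+2n\,\one\{\text{complete in slot }a_s\}+2n\,\one\{\text{unlucky and complete by slot }3n\}\\
&+\one\{d_s\ge1\}\big(2n\,\one\{\text{lucky}\}-1\big).
\end{align*}
This is clear if $d_s=0$. If $d_s\ge1$, the left side is at most $2n-1$, which settles the cases where $s$ is lucky or complete by slot $3n$. Otherwise $s$ exits incomplete or has $d_s\ge2n+1$, and the left side is at most $2n/q-1$.

Now sum over the at most $\gamma n^24^n$ samples. The first terms total at most $\gamma n^2$, since $2n\le2^n$. By (F2), at most $2\gamma$ arrivals of a slot are completed in that slot, so the second terms total at most $4\gamma n^2$. By (F3), at most $6\gamma n$ unlucky samples are complete by slot $3n$, so the third terms total at most $12\gamma n^2$. Whether $d_s\ge1$ is decided in slot $a_s$, so by (F4) the last term has nonpositive expectation. The algorithm earns at most $17\gamma n^2$. \hfill$\Box$

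\subsection{Proof of Theorem~\ref{thm:lbaware}}
Set
\[
G=8^n,\qquad L=2n+2,\qquad\alpha=\frac1{G-L},\qquad b=2nG^2,\qquad q=G^4 .
\]
For $n\ge4$ we have $L+1\le2^n$ and $\alpha G\le2$. Every group has $N=\gamma Gn/\alpha\le\gamma nG^2$ samples of weight $w=G(G-1)$.

A class is a triple $(j,\lambda,\zeta)\in[b]\times(X\cup\{\star,\bot\})\times[q]$. There are $b(4^n+2)q\le2^{21n}$ classes. Under $\pi_s$ the three coordinates are independent, and $j$ and $\zeta$ are uniform. The sample is \emph{promising} if $\lambda\ne\bot$, which has probability $\alpha$. Given that it is promising, $\lambda$ is a uniform point of $A_s$ with probability $1/G$, and $\lambda=\star$ otherwise. There are three kinds of classifiers, all deterministic.
\begin{itemize}
\item Each of $N$ \emph{routers} outputs $j$.
\item For each $g\in[b]$ there is one \emph{gate}. If $j=g$, it tells whether the sample is promising. Otherwise it outputs a blank.
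\item For each $x\in X$ there are $G$ \emph{experts}. They output $(j,\zeta)$ if $\lambda=x$, which we call a \emph{hit}, and a blank otherwise.
\end{itemize}

\textbf{Step 1: the optimum.} Only good groups are served. In slot $t$, the good group goes to the routers. A sample is kept if fewer than $\gamma$ earlier samples of its group have the same $j$, and exits otherwise. By Markov's inequality, it is kept with probability at least $1-N/(b\gamma)\ge1/2$. In slot $t+1$ each kept sample visits its gate, and exits unless it is promising. From slot $t+2$ on, the promising samples visit an expert for every point of their demand, $\gamma G$ samples per slot. This is feasible by (F1).

A kept promising sample has a hit with probability $1/G$, and a hit reveals its class. Its expected response time is at most $2+\alpha N/(\gamma G)=n+2$. The other kept samples have response time $1$. So a kept sample earns at least $\alpha\big(G-1-(n+1)\big)-1=\alpha n$ in expectation, and
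\begin{equation}\label{eq:optaware}
\opt^{\sf a}\ge n\cdot\frac N2\cdot\alpha n=\frac{\gamma Gn^3}2 .
\end{equation}

\textbf{Step 2: the reward of an online algorithm.} Let $\chi_s$ indicate that $s$ is promising. Let $\phi_s$ be the fraction of the points of $A_s$ for which an expert labels $s$. Without a hit, no label depends on $\zeta$. So the probability of a correct guess without a hit is at most $1/q$.

To bound the probability of a hit, condition on $\chi_s=1$ and on all randomness except the coordinate $\lambda$ of $s$. Let $\phi^\star$ be the value of $\phi_s$ when $\lambda=\star$. The run with $\lambda=x$ agrees with that run until an expert for $x$ labels $s$. The conditional probability of a hit is therefore $\phi^\star/G$. The conditional expectation of $\phi_s$ is at least $(1-1/G)\phi^\star$. Hence $w\,\bbP(\text{hit})\le G\,\bbE[\chi_s\phi_s]$.

There are at most $\gamma n^2G^3$ samples, and $w/q\le G^{-2}$. The algorithm thus earns at most
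\begin{equation}\label{eq:algaware}
\gamma Gn^2+\bbE\sum_s\big(G\chi_s\phi_s-d_s\big).
\end{equation}

\textbf{Step 3: three kinds of samples.} Let $\phi'_s$ be the part of $\phi_s$ obtained in the arrival slot. By (F2), $\sum_s\phi'_s\le2\gamma Gn$. The classifiers that $s$ visits in its arrival slot are chosen independently of its class. Call $s$ \emph{exposed} if, in its arrival slot, it visits its own gate or has a hit.

\emph{Samples with $d_s=0$.} Their expected contribution to the sum in \eqref{eq:algaware} is at most $G\alpha\,\bbE\sum_s\phi'_s\le4\gamma Gn$.

\emph{Exposed samples with $d_s\ge1$.} The gates give at most $b\gamma$ labels per slot. A gate visited by a new arrival is the right one with probability $1/b$. The expected number of hits in arrival slots is $(\alpha/G)\,\bbE\sum_s\phi'_s\le2\gamma n$. So at most $3\gamma n$ samples are exposed in expectation, and they contribute at most $3\gamma Gn$.

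\emph{Unexposed samples with $d_s\ge1$.} Since $G=1/\alpha+L$,
\[
G\chi_s\phi_s-d_s\le\Big(\frac{\chi_s}\alpha-1\Big)+\chi_s\big[L-G(1-\phi_s)-(d_s-1)\big].
\]
The square bracket is at most $L$. It is at most $-1$ if $d_s\ge L+2$. It is also at most $-1$ if $\phi_s<1$, because then $G(1-\phi_s)\ge G/4^n\ge L+1$. Therefore
\begin{align*}
G\chi_s\phi_s-d_s\le{}&\Big(\frac{\chi_s}\alpha-1\Big)+\chi_s\big((L+1)\one\{\text{lucky}\}-1\big)\\
&+(L+1)\,\one\{\text{unlucky},\ \phi_s=1,\ d_s\le L+1\}.
\end{align*}
Condition on the algorithm's observations and random choices up to the end of slot $a_s$. They determine whether $s$ is of this third kind. If it is, its labels so far consist of $j$ and blanks. Given $j$, these are certain when $\lambda=\bot$, so the conditional probability of $\chi_s=1$ is at most $\alpha$. The first term thus has nonpositive conditional expectation. So does the second, by (F4) and $L+1\le2^n$.

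The samples counted by the last term exit by slot $n+L+1$. By (F3) there are at most $2\gamma G(n+L+1)$ of them. They contribute at most $2(2n+3)(3n+3)\gamma G\le21\gamma Gn^2$.

In total, \eqref{eq:algaware} is at most $(22n^2+7n)\gamma G\le24\gamma Gn^2$. Comparing with \eqref{eq:optaware} proves the theorem. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:uniform}}
Let $n\ge2$ and $N=n^32^{n+1}$. The classifiers are the $n$-element subsets of $[N]$. Let $S_i$ be the set of classifiers that contain $i$. It has size $D\le N^n$, and is an $n/N$ fraction of all classifiers. A class is a pair $(i,\zeta)$ with $i\in[N]$ and $\zeta\in[N]^{S_i}$. Thus $K=N^{D+1}$ and $\log\log K=O(n^2)$.

On class $(i,\zeta)$, classifier $m$ outputs $\zeta_m$ if $m\in S_i$, and a uniform element of $[N]$ otherwise. For every $y\in[N]^R$, the largest likelihood is $\max_iN^{-|R\setminus S_i|}$. Under the uniform prior, \eqref{eq:acc} gives
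\[
\acc(R)=\frac1N\max_iN^{-|S_i\setminus R|}.
\]

Let $\delta_t=2^{t-n-1}$, and draw $\tau\in[n]$ with $\bbP(\tau\ge t)=\delta_1/\delta_t$. In each slot $t\le\tau$, $N$ samples of weight $N(n-1+\delta_t)$ arrive. Call a sample \emph{complete} if its labels include some $S_i$. Its value is then $n-1+\delta_t$, and is at most $n/N$ otherwise.

An offline schedule can give $S_i$ to the $i$th sample of slot $\tau$. Each classifier has $n$ samples to label, so the response times are at most $n-1$. Hence
\[
\bbE\,\opt^{\sf b}\ge N\,\bbE\delta_\tau=N\delta_1(n+1)/2 .
\]

Consider a deterministic online algorithm. Call a complete sample \emph{early} if $d_s\le n-2$, and \emph{punctual} if $d_s=n-1$. Any $n$ complete samples share a classifier, so fewer than $n$ arrivals of each slot are early. Punctual samples exit by slot $2n-1$, and each uses at least an $n/N$ fraction of the classifiers. So there are at most $2N$ of them.

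The values of the early and the incomplete samples total at most $n^3+n^2\le N\delta_1$. Set these values aside. In what remains, a sample with $d_s=0$ contributes $0$, a punctual sample of slot $t$ contributes $\delta_t\le1/2$, and every other sample contributes at most $-1/2$.

Let $k_t$ be the number of arrivals of slot $t$ that the algorithm keeps beyond that slot. It is the same for all $\tau\ge t$. If $k_1+\dots+k_\tau>4N$, the remaining utility is nonpositive. In every case it is at most
\[
\sum_{t\le\tau}\delta_tk_t\,\one\{k_1+\dots+k_t\le4N\}.
\]
Since $\delta_t\,\bbP(\tau\ge t)=\delta_1$, this has expectation at most $4N\delta_1$. So every deterministic algorithm, and hence every randomized one, earns at most $5N\delta_1$ in expectation. The ratio is at most $10/(n+1)=O(1/\sqrt{\log\log K})$. \hfill$\Box$

\subsection{Proof of Theorem~\ref{thm:main}}
Part (a) follows from Theorems~\ref{thm:blind} and~\ref{thm:lbblind}. Part (b) follows from Theorems~\ref{thm:aware} and~\ref{thm:lbaware}.

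For part (c), let $B=240\lceil\log_2K\rceil$ and run Algorithm~\ref{alg:aware} with capacity $B\gamma$. It earns at least $U/2$, and \eqref{eq:prices} becomes $B\gamma\Pi\le BC+U\ln K$. The benchmark still has capacity $\gamma$, so the first inequality of \eqref{eq:dual2} gives
\[
\opt^{\sf a}\le U-C+\gamma\Pi\le\Big(1+\frac{\ln K}B\Big)U\le\frac32U .
\]
Conversely, in the proof of Theorem~\ref{thm:lbaware}, the capacity of the online algorithm enters only in Step~3, and it enters linearly. With capacity $c\gamma$ the algorithm earns at most $24c\gamma Gn^2$. Taking $n=\lfloor(\log_2K)/21\rfloor$, its ratio is at most $48c/n=O(c/\log K)$. \hfill$\Box$

\end{document}
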